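# How long must an anonymous walk be?

Claude

*Autonomous unpublished manuscript*

## Abstract

An anonymous walk records a random walk up to a renaming of the visited nodes. The laws of such walks are widely used to represent graphs. The usual justification is a theorem of Micali and Zhu: walks of length $O(m)$ determine a graph with $m$ edges. This guarantee can be quadratic in the number of nodes $n$, and it does not cover transition probabilities.

We determine the required length, up to at most a logarithmic factor, for all four basic classes of walks. Length $O(n\log n)$ suffices for every undirected graph, however dense, and for every $n$-node ball in a larger graph. Directed graphs require between $\Omega(n^2)$ and $O(n^2\log n)$ steps. Weighted undirected graphs require $\Theta(n^2)$ steps, and general irreducible Markov chains require $\Theta(n^3)$. We also show that no bound linear in $m$ can hold for transition probabilities: rooted weighted graphs of maximum degree three require $\Theta(n\log n)$ steps.

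## 1 Introduction

Random walks turn a graph into sequences, which can then be processed by sequence models. To make the result independent of node names, each walk is *anonymized*: $a\to b\to c\to a$ is recorded as $1,2,3,1$. Anonymous walk embeddings [7] represent a graph by the law of this record, and random walk neural networks [8, 16] feed the record to a recurrent model or a transformer. The walk length limits what these models can express.

The basic guarantee is due to Micali and Zhu [11]. They show that a ball with $m$ edges around the starting node can be reconstructed from the laws of anonymous walks of length $O(m)$. Such a walk is long enough to traverse every edge. The universality results for purely anonymous records in [8] also rest on covering every edge.

For $n$-node graphs, this leaves a gap between the trivial lower bound $\Omega(n)$ and the upper bound $O(n^2)$. Several questions remain. Can walks that see a vanishing fraction of the edges identify a dense graph? What changes when edges have directions? How long must walks be to determine transition probabilities?

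We answer these questions with the bounds in Table 1. Up to logarithmic factors, weights cost one factor of $n$ and directions cost another.

| Walks on at most $n$ nodes | Lower bound | Upper bound | Result |
|---|---|---|---|
| Undirected, unweighted | $n-1$ | $O(n\log n)$ | Propositions 1, 2 |
| Directed, unweighted | $\Omega(n^2)$ | $O(n^2\log n)$ | Proposition 3 |
| Undirected, weighted | $\Omega(n^2)$ | $O(n^2)$ | Proposition 4 |
| Directed, weighted | $\Omega(n^3)$ | $O(n^3)$ | Proposition 5 |
| Undirected, weighted, degree at most 3, rooted | $\Omega(n\log n)$ | $O(n\log n)$ | Proposition 6 |

*Table 1: The length at which the law of an anonymous walk determines its input up to isomorphism.*

**Our contributions** are the following:

- We reduce the length guarantee for graphs and balls from quadratic to near-linear in the number of nodes. The proof detects a *missing* edge through a cancellation between walk probabilities, even though the node degrees are unknown.
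- We show that closed walks express the stationary flow of a chain. This leads to a nearly tight bound for directed graphs and a tight cubic bound for Markov chains.
- We construct bounded-degree chains whose topology is determined at linear length but whose probabilities require length $\Omega(n\log n)$, and we prove a matching upper bound.

The logarithmic gaps in the two unweighted classes remain open. Our upper bounds concern exact laws, and we make no claim of sample efficiency.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\log$ denotes the base-2 logarithm.

**Chains.** A *chain* $M=(V,P,\mu)$ consists of a finite state set $V$, an irreducible transition matrix $P$, and a start distribution $\mu$. In the *rooted* setting, $\mu$ is a point mass. In the *graph-level* setting, $\mu$ is uniform. We only compare chains from the same setting, and our results hold in both unless stated otherwise. Two chains are *isomorphic* if a bijection between their states preserves $P$ and $\mu$.

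We consider five classes of chains with at most $n$ states:

- $\mathcal G_n$: simple random walks on connected simple undirected graphs.
- $\mathcal D_n$: simple random walks on strongly connected directed graphs without parallel arcs.
- $\mathcal R_n$: reversible chains, that is, walks on connected weighted undirected graphs, with loops allowed.
- $\mathcal M_n$: all chains.
- $\mathcal S_n$: reversible chains in which each state has at most three neighbors other than itself.

**Anonymous walks.** To anonymize a trajectory $(X_0,\dots,X_\ell)$, replace each state by its rank in the order of first appearance. Let $\mathcal A_\ell(M)$ be the law of the result. By truncation, it determines $\mathcal A_j(M)$ for all $j\le\ell$. For a class $\mathcal C$, define

$$
\ell^*(\mathcal C)=\min\{\ell:\ \mathcal A_\ell(M)=\mathcal A_\ell(M')\text{ implies }M\cong M'\text{ for all }M,M'\in\mathcal C\}.
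$$

**Balls.** We use the same notation for the simple random walk on a rooted, connected, locally finite simple graph $G$ with at least two nodes. The graph may be infinite. The ball $B_R(G)$ is the rooted subgraph induced by the nodes at distance at most $R$ from the root.

## 3 The power and limits of anonymous walks

We first describe a family of quantities that anonymous walks reveal, and then apply it to each class. All proofs are in Appendix A.

### 3.1 What anonymous walks compute

**Definition 1 (Tours and placements).** A *tour* of length $s$ on $[k]$ is a sequence $W=(w_0,\dots,w_s)$ that contains every label in $[k]$ and has $w_0=w_s=1$. A *placement* of $W$ in $M$ is an injection $\varphi:[k]\to V$ whose weight

$$
\omega(\varphi)=\mu(\varphi(1))\prod_{i=1}^s P(\varphi(w_{i-1}),\varphi(w_i))
$$

is positive. We write $P^\varphi_{uv}=P(\varphi(u),\varphi(v))$.

**Definition 2 (Balanced polynomials).** Let $Z$ be a $k\times k$ matrix of variables. A monomial $\prod_{u,v}Z_{uv}^{a_{uv}}$ is *balanced* if $\sum_v a_{uv}=\sum_v a_{vu}$ for every $u$. A polynomial is balanced if all its monomials are.

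Sums and products of balanced polynomials are balanced.

**Lemma 1.** *Let $W$ be a tour of length $s$, and let $f$ be a balanced polynomial of degree at most $D$. Then the sum $\sum_\varphi\omega(\varphi)f(P^\varphi)$ over the placements of $W$ in $M$ is a linear function of $\mathcal A_{s+D}(M)$. This function depends only on $W$ and $f$.*

To separate two chains, we will build a low-degree $f$ that vanishes on every placement in one of them and has a nonzero sum in the other. The difficulty is that $f$ must be balanced, whereas a single variable $Z_{uv}$ with $u\ne v$ is not.

In an undirected graph, the walk can step back along the same edge, which gives $Z_{uv}Z_{vu}$. In a directed graph, we use a signed count of the routes from $v$ back to $u$.

**Lemma 2.** *For $k\ge2$, the polynomial*

$$
Y_{uv}(Z)=Z_{uv}\,\operatorname{adj}(I-Z)_{vu}
$$

*is balanced and has degree at most $k$. For every irreducible stochastic $k\times k$ matrix $P$, we have $Y_{uv}(P)=\tau_uP_{uv}$. Here $\tau_u>0$ is the determinant of $I-P$ with row and column $u$ removed.*

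### 3.2 Identifying unweighted graphs

The *support* of the law cannot identify dense graphs at subquadratic length. For example, take $K_n$ and delete one edge away from the root. The two graphs admit the same anonymous walks of every length below $\binom{n-1}{2}$. Their probabilities carry more information.

**Proposition 1 (Near-linear walks determine balls).** *Let $R\ge1$, and suppose $B_R(G)$ has at most $n$ nodes. If $\mathcal A_\ell(G)=\mathcal A_\ell(G')$ for $\ell=\lfloor 2n+4n\log n\rfloor$, then $B_R(G)\cong B_R(G')$.*

The proof treats the ball in order of distance from the root. Once the inner layers are fixed, their degrees are known. Four extra steps then suffice to test whether an edge at the next layer is absent. Each test halves the set of candidate placements.

**Proposition 2 (Undirected graphs).** *For $n\ge4$, we have $n-1\le\ell^*(\mathcal G_n)\le 2n+4n\log n$.*

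In a directed graph, Lemma 2 provides each test at a cost of $n$ steps. The lower bound below shows that an extra factor of about $n$ is unavoidable.

**Proposition 3 (Directed graphs).** *We have $(\tfrac18-o(1))\,n^2\le\ell^*(\mathcal D_n)\le n^2+n^2\log n$.*

### 3.3 Identifying transition probabilities

With arbitrary weights, one matrix entry can take about $n^2$ values across the candidate placements. Selecting one value can therefore cost degree about $n^2$. We show that expensive selections also restrict the possible locations of many other nodes, so their total cost is only $O(n^2)$ (Lemma A2).

**Proposition 4 (Reversible chains).** *We have $(\tfrac14-o(1))\,n^2\le\ell^*(\mathcal R_n)\le16n^2$.*

**Proposition 5 (General chains).** *We have $(\tfrac1{27}-o(1))\,n^3\le\ell^*(\mathcal M_n)\le8n^3$.*

In both lower bounds, the two chains have different numbers of edges. The bounds therefore apply even if we only want the topology. In particular, the near-linear guarantee of Proposition 1 cannot extend to arbitrary weights.

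### 3.4 Sparse chains

The theorem of Micali and Zhu, together with Proposition 4, suggests that $O(m)$ steps might determine every reversible chain with $m$ edges. This is false.

**Proposition 6 (Chains of degree three).** *In the rooted setting, $\ell^*(\mathcal S_n)=\Theta(n\log n)$. The lower bound also holds in the graph-level setting.*

The construction places the roots of a Chebyshev polynomial at the leaves of a binary tree. The two chains differ in one parity that involves every internal node of the tree. Detecting this parity costs $\Omega(n)$ steps for each level.

## 4 Consequences for walk-based networks

Consider a model that samples independent walks of length $\ell$, anonymizes each one separately, and applies an arbitrary function to the records. If $\ell<\ell^*(\mathcal C)$, its output has the same distribution on two non-isomorphic members of $\mathcal C$. Neither more walks nor a larger network can separate them.

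Conversely, suppose $\ell\ge\ell^*(\mathcal C)$. The expected one-hot encoding of the walk, which is the feature-based embedding of [7], then separates all of $\mathcal C$. For $\mathcal G_n$ and $\mathcal D_n$, one mean-pooled real feature suffices. These classes have finitely many isomorphism types, and a generic linear functional separates finitely many distinct laws.

## 5 Conclusion

The length at which anonymous walks become complete is near-linear for undirected graphs, near-quadratic for directed graphs, quadratic for reversible chains, and cubic for general chains. For weighted graphs, it can be superlinear in the number of edges.

Two questions remain. Can the logarithmic factors in Propositions 2 and 3 be removed? Does length $O(m+n\log n)$ suffice for every reversible chain with $m$ edges?

## References

[1] N. Alon, Y. Caro, I. Krasikov, and Y. Roditty. Combinatorial reconstruction problems. *J. Combin. Theory B*, 1989.

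[2] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.

[3] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[4] J.-Y. Cai and A. Govorov. On a theorem of Lovász that hom(·, H) determines the isomorphism type of H. *ITCS*, 2020.

[5] M. Göbel. Computing bases for rings of permutation-invariant polynomials. *J. Symbolic Computation*, 1995.

[6] S. Hordan, H. Derksen, M. Petrache, and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.

[7] S. Ivanov and E. Burnaev. Anonymous walk embeddings. *ICML*, 2018.

[8] J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou, and S. Hong. Revisiting random walks for learning on graphs. *ICLR*, 2025.

[9] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *J. Combin. Theory A*, 1996.

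[10] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. Syst. Sci.*, 1982.

[11] S. Micali and Z. A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. *Discrete Applied Mathematics*, 200:108–122, 2016.

[12] V. Müller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2 n$ edges. *J. Combin. Theory B*, 1977.

[13] N. M. Thiéry. Algebraic invariants of graphs; a study based on computer exploration. *SIGSAM Bulletin*, 2000.

[14] J. Tönshoff, M. Ritzert, H. Wolf, and M. Grohe. Walking out of the Weisfeiler Leman hierarchy: graph learning beyond message passing. *TMLR*, 2023.

[15] Y. Wang, Y.-Y. Chang, Y. Liu, J. Leskovec, and P. Li. Inductive representation learning in temporal networks via causal anonymous walks. *ICLR*, 2021.

[16] Y. Wang and K. Cho. Non-convolutional graph neural networks. *NeurIPS*, 2024.

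## A Proofs

### A.1 Further definitions and lemmata

When comparing $M$ and $M'$, we take their state sets $V$ and $V'$ to be disjoint. We let $\Omega$ be the set of placements of a given tour in either chain. The notation $P^\varphi$ refers to the chain into which $\varphi$ maps.

A polynomial *isolates* in a finite set if it is nonzero at exactly one point of that set.

A *full tour* of $M$ is a closed trajectory of positive probability that visits all $k=|V|$ states, relabelled by $[k]$ so that it starts at $1$. For $k\ge2$, concatenating shortest paths gives a full tour of length at most $k^2$. If $M$ is reversible, traversing a spanning tree gives one of length at most $2k$.

**Lemma A1 (Separation).** *Let $W$ be a tour of length $s$, and let $f$ be balanced of degree at most $D$. Then $\mathcal A_{s+D}(M)\ne\mathcal A_{s+D}(M')$ in each of the following cases.*

1. *The placements with $f(P^\varphi)\ne0$ form a nonempty set, they all map into the same chain, and $f$ has the same sign on all of them.*
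2. *$M\not\cong M'$, $|V'|\le|V|$, $W$ is a full tour of $M$, and $f$ isolates in $\{P^\varphi:\varphi\in\Omega\}$.*

*Proof.* In case 1, the sum in Lemma 1 is nonzero for one chain and zero for the other.

In case 2, every placement is a bijection onto $V$ or $V'$. Suppose a placement $\varphi$ in $M$ and a placement $\psi$ in $M'$ had the same matrix. Then $\psi\varphi^{-1}$ would preserve transitions, and in the rooted setting it would map root to root. It would thus be an isomorphism. So the isolated matrix arises from only one chain, and case 1 applies. ∎

We will repeatedly use the inequality $2\cdot k!\le k^k$ for $k\ge2$.

**Lemma A2 (Isolating a relabelled matrix).** *Let $V$ and $V'$ be disjoint sets of size $k\ge2$, and let $B$ be a real function on $V^2\cup V'^2$. Let $\Omega$ be a nonempty set of bijections from $[k]$ onto $V$ or $V'$, and put $B^\varphi_{uv}=B(\varphi(u),\varphi(v))$. Then some polynomial of degree at most $7.5k^2$ isolates in $\{B^\varphi:\varphi\in\Omega\}$.*

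*Proof.* **Step 1: Tests.** Choose $\lambda\in\mathbb R$ so that $(a,b)\mapsto a+\lambda b$ is injective on the finitely many pairs $(B(x,y),B(y,x))$. Put

$$
C(x,y)=B(x,y)+\lambda B(y,x).
$$

Each entry $C^\varphi_{uv}$ is a linear function of $B^\varphi$, and it determines both $B^\varphi_{uv}$ and $B^\varphi_{vu}$.

We maintain a nonempty set of *survivors*, initially $\Omega$. Call $(u,v)$ *open* if $C^\varphi_{uv}$ is not constant over the survivors. By the choice of $\lambda$, the pair $(u,v)$ is open if and only if $(v,u)$ is.

Suppose an open entry takes $a\ge2$ values over the survivors. A *test* chooses one value $c$, keeps the survivors with that value, and records the factor $\prod_{c'\ne c}(C_{uv}-c')$. The product runs over the other values, so its degree is $a-1$.

We perform tests until no entry is open. The final survivors share one matrix, and the product of the recorded factors is nonzero exactly on them. It remains to bound its degree.

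**Step 2: Phases.** Let $T_v$ be the set of images of the label $v$ under the survivors. The potential $\Phi=\sum_v|T_v|$ starts at no more than $2k^2$ and never increases.

Call a label *active* if its row has an open entry. A *phase* selects an active label $u$ with the smallest $|T_u|$ and tests entries of row $u$ until none is open. At the start of the phase, let

$$
s=|T_u|,\qquad J=\{v:(u,v)\text{ is open}\}.
$$

Every $v\in J$ is active, so $|T_v|\ge s$ at this time.

For $x\in T_u$, choose a survivor with $\varphi(u)=x$ and let $N(x)=\{C^\varphi_{uv}:v\in J\}$. This set does not depend on the chosen survivor. Indeed, $x$ determines the multiset of values in the whole row, and the entries outside $J$ are common to all survivors. We have $1\le|N(x)|\le k$. Both $J$ and the sets $N(x)$ stay fixed throughout the phase.

**Step 3: Cheap tests.** Call a test *cheap* if $a\le3k$. In a cheap test, keep the value with the fewest survivors. This divides their number by at least $a$. Summing over the cheap tests of all phases gives

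$$
\sum\ln a\le\ln(2\cdot k!)\le k\ln k.
$$

The function $(a-1)/\ln a$ is increasing, so $a-1\le 3k\ln a/\ln(3k)$. Cheap tests therefore have total degree at most $3k^2$.

**Step 4: Expensive tests.** Consider the $i$-th test of a phase that is not cheap. Let $a_i>3k$ be its number of values, and let $s_i=|T_u|$ just before it. Give each of its values $c$ the weight

$$
\sum_{x\in T_u:\ c\in N(x)}\frac1{|N(x)|}.
$$

These weights sum to at most $s_i$. Keep a value of least weight. Every $x$ that remains in $T_u$ has this value in $N(x)$. Hence, for the rest of the phase,

$$
\sum_{x\in T_u}\frac1{|N(x)|}\le\frac{s_i}{a_i}.\tag{1}
$$

In particular, $s_{i+1}\le ks_i/a_i\le s_i/3$.

Suppose the phase contains an expensive test. Write $T'_v$ for the image sets at its end, and let $s'=|T'_u|\ge1$. Row $u$ is now constant, so all $x\in T'_u$ have the same set $N(x)$. Let $\rho$ be its size. By (1), $s'/\rho\le s_i/a_i$ for every $i$. It follows that

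$$
\sum_i a_i\le\rho\sum_i s_i\le\tfrac32\rho s,
\qquad
s'k\le\frac{\rho s_1k}{a_1}\le\tfrac13\rho s.\tag{2}
$$

Choose $\rho$ labels $v\in J$ whose final values $c_v=C^\varphi_{uv}$ are distinct. Each $y\in T'_v$ satisfies $C(x,y)=c_v$ for some $x\in T'_u$. There are $s'k$ pairs $(x,y)$ with $x\in T'_u$ and $y$ in the same state set, and each pair has one value. So the chosen labels satisfy

$$
\sum_v|T'_v|\le s'k\le\tfrac13\rho s.
$$

At the start of the phase, the corresponding sum was at least $\rho s$. Thus $\Phi$ has dropped by at least $\frac23\rho s$. By (2), the expensive tests of the phase have degree at most $\frac94$ times this drop.

Over all phases, expensive tests contribute at most $\frac94\cdot2k^2=4.5k^2$. Adding the cheap tests proves the lemma. ∎

The next lemma follows the orbit-and-block recursion of Luks [10], with polynomial degree as the cost.

**Lemma A3 (Isolation for 2-groups).** *Let a finite 2-group $\Gamma$ act on a set $X$ of size $N\ge1$, with all orbits of size at most $b$. Let $S\subset\mathbb R^X$ be nonempty and contained in $t$ orbits of the induced action. Then some polynomial of degree at most $(t-1)b+\frac N2\log b$ isolates in $S$.*

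*Proof.* We use induction on $N+|\Gamma|$.

[*Base case*] If $N=1$, then $|S|\le t$, and degree $t-1$ suffices.

[*Intransitive action*] Split $X$ into nonempty invariant sets $X_1$ and $X_2$. Suppose the restrictions of $S$ to $X_1$ meet exactly $a$ orbits. By induction, a polynomial of degree at most $(a-1)b+\frac{|X_1|}2\log b$ is nonzero on exactly one restriction $\sigma$.

The other $a-1$ restricted orbits account for at least $a-1$ of the original orbits. So the members of $S$ that extend $\sigma$ lie in at most $t-a+1$ orbits of $\Gamma$. Two such members in the same orbit are related by an element of the stabilizer $\Gamma_\sigma$. Their restrictions to $X_2$ therefore lie in at most $t-a+1$ orbits of $\Gamma_\sigma$.

By induction, degree $(t-a)b+\frac{|X_2|}2\log b$ suffices to isolate among these restrictions. The product of the two polynomials has the required properties.

[*Transitive action, $N>1$*] Take a maximal subgroup that contains a point stabilizer. It has index two, and its orbits have size at most $N/2$. The set $S$ lies in at most $2t$ of its orbits. Induction gives degree at most

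$$
(2t-1)\frac N2+\frac N2(\log N-1)=(t-1)N+\frac N2\log N.
$$

Since $N\le b$, this suffices. ∎

### A.2 Proof of Lemma 1

By linearity, assume that $f$ is a balanced monomial. Form a directed multigraph on $[k]$ with one arc for each step of $W$ and one arc $(u,v)$ for each factor $Z_{uv}$ of $f$. It is connected, and every label has equal in-degree and out-degree. It therefore has an Euler circuit $W'$ that starts at $1$ and has length $s+\deg f$.

A trajectory has the same anonymization as $W'$ if and only if it equals $\varphi(W')$ for some injection $\varphi$. This injection is unique because $W'$ contains every label. The probability of $\varphi(W')$ is $\omega(\varphi)f(P^\varphi)$, which vanishes unless $\varphi$ is a placement.

The sum in the lemma is thus the probability of one anonymous walk of length at most $s+D$. The argument also applies to rooted locally finite graphs. ∎

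### A.3 Proof of Lemma 2

Entries of the adjugate have degree at most $k-1$, which gives the degree bound.

Replace $Z$ by $TZT^{-1}$, where $T=\operatorname{diag}(t_1,\dots,t_k)$ is invertible. This multiplies $Z_{uv}$ by $t_u/t_v$ and $\operatorname{adj}(I-Z)_{vu}$ by $t_v/t_u$, so $Y_{uv}$ is unchanged. The substitution multiplies each monomial by $\prod_w t_w^{\operatorname{out}(w)-\operatorname{in}(w)}$. Hence every monomial of $Y_{uv}$ is balanced.

The remaining identity is the classical one behind the Markov chain tree theorem [2]. We have $(I-P)\operatorname{adj}(I-P)=0$. By irreducibility, the kernel of $I-P$ consists of the constant vectors. Every column of the adjugate is therefore constant, so

$$
\operatorname{adj}(I-P)_{vu}=\operatorname{adj}(I-P)_{uu}=\tau_u.
$$

Let $Q$ be $P$ without row and column $u$. By irreducibility, its spectral radius is less than one. Thus $\det(I-xQ)$ does not vanish on $[0,1]$, and $\tau_u=\det(I-Q)>0$. ∎

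### A.4 Proof of Propositions 1 and 2: Balls and undirected graphs

**Statement 1:** Length $\lfloor2n+4n\log n\rfloor$ suffices in both propositions.

*Proof.* A *start node* is a node in the support of the start distribution. For Proposition 2, take $R=n$, so that every ball is the whole graph. In either proposition, suppose that no radius-$R$ ball around a start node of $G$ is isomorphic, as a rooted graph, to one around a start node of $G'$. We show that the laws differ.

**Step 1: A tour whose placements preserve distances.** Suppose first that the ball of $G'$ has more than $n$ nodes. The first $n+1$ nodes of a breadth-first search span a tree of depth at most $R$. Its depth-first tour has length $2n$. It has a placement in $G'$ and none in $G$, so Lemma A1 applies with $f=1$.

Otherwise, let $k\le n$ be the largest size of a ball around a start node of either graph. Among the balls of size $k$, choose one that minimizes the sum of the distances to its center. Label a breadth-first tree of this ball by $[k]$, with root $1$. Let $W$ be its depth-first tour, which has length less than $2n$.

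Every placement $\varphi$ maps $[k]$ injectively into the ball around $\varphi(1)$. By maximality of $k$, it maps onto that ball. Also,

$$
\operatorname{dist}(\varphi(1),\varphi(v))\le\operatorname{depth}(v)
$$

for every $v$. Minimality of the distance sum forces equality throughout. There are at most $2\cdot k!$ placements in total.

**Step 2: Tests for presence and absence of an edge.** Given a placement, let $A_{uv}$ indicate whether $\varphi(u)$ and $\varphi(v)$ are adjacent. Let $d_u$ be the degree of $\varphi(u)$ in the whole graph. The balanced monomial $y_{uv}=Z_{uv}Z_{vu}$ evaluates to

$$
y_{uv}(P^\varphi)=\frac{A_{uv}}{d_ud_v}.
$$

Consider any set of surviving placements whose adjacency matrices are not all equal. Among the pairs on which they disagree, choose $\{u,v\}$ so that

$$
j=\operatorname{depth}(u)\le\operatorname{depth}(v)
$$

is as small as possible. Since placements preserve distances to the start node, we have $1\le j\le R$ and $\operatorname{depth}(v)\in\{j,j+1\}$.

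A node of depth less than $j$ has all its neighbors inside the ball. By the choice of $j$, the survivors agree on its adjacency row. Its degree is therefore the same for all survivors, and we may use it as a coefficient.

Let $p$ and $q$ be the parents of $u$ and $v$. If $v$ has depth $j$, set

$$
g=d_pd_q\,y_{up}y_{vq}-y_{uv}.
$$

On the survivors, $g$ evaluates to $(1-A_{uv})/(d_ud_v)$.

If $v$ has depth $j+1$, let $o$ be the parent of $q$ and set

$$
g=d_p\,y_{up}y_{vq}-d_o\,y_{qo}y_{uv}.
$$

On the survivors, $g$ evaluates to $(1-A_{uv})/(d_ud_vd_q)$.

In both cases, the coefficients involve only degrees at depth $j-1$. So $g$ is one fixed balanced polynomial of degree at most four. Among the survivors, $y_{uv}$ is positive where the edge is present and zero elsewhere. Likewise, $g$ is positive where the edge is absent and zero elsewhere.

**Step 3: Halving.** Start with all placements as survivors. While their adjacency matrices differ, apply Step 2. Keep the smaller of the two sides, and record the polynomial that is positive on it. The process ends after at most $\log(2\cdot k!)\le n\log n$ rounds.

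The product of the recorded polynomials has degree at most $4n\log n$. It is positive on the final survivors and zero on all other placements. The final survivors describe the same labelled rooted ball, so they all map into the same graph. Case 1 of Lemma A1 completes the proof. ∎

**Statement 2:** $\ell^*(\mathcal G_n)\ge n-1$.

*Proof.* A walk on $\mathbb Z$ of length at most $n-2$ visits at most $n-1$ consecutive integers. These remain distinct modulo $n-1$ and modulo $n$. The cycles $C_{n-1}$ and $C_n$ therefore have the same law at length $n-2$. ∎

### A.5 Proof of Proposition 3: Directed graphs

**Statement 1:** $\ell^*(\mathcal D_n)\le n^2+n^2\log n$.

*Proof.* Let $M\not\cong M'$ with $k=|V|\ge|V'|$. Then $k\ge2$. Take a full tour $W$ of $M$ of length at most $k^2$. For each label $u$, fix a label $u^+$ that directly follows $u$ somewhere in $W$.

Under any placement, $P^\varphi_{uu^+}$ is the reciprocal of the out-degree of $\varphi(u)$. Every other entry of row $u$ equals this value or zero. By Lemma 2, $Y_{uv}$ is nonzero exactly when the arc $(u,v)$ is present. Also,

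$$
(Y_{uu^+}-Y_{uv})(P^\varphi)=\tau_u\,(P^\varphi_{uu^+}-P^\varphi_{uv})
$$

is nonzero exactly when the arc is absent.

There are at most $2\cdot k!$ matrices $P^\varphi$, and each is determined by its arcs. While several remain, choose an arc on which they disagree. Keep the smaller side using the corresponding polynomial.

At most $k\log k$ factors are needed, each of degree at most $k$. Their product isolates, and case 2 of Lemma A1 applies. ∎

**Statement 2:** $\ell^*(\mathcal D_n)\ge(\frac18-o(1))n^2$.

*Proof.* Let $q=\lfloor n/8\rfloor\ge2$ and $L=4q$. Let $H$ be either one cycle of length $4q$ or two cycles of length $2q$. In both cases, $H$ is bipartite with sides $A$ and $B$ of size $2q$.

Direct every edge from $A$ to $B$. Add a directed path $r_1\to\dots\to r_L$, arcs from $r_L$ to all of $A$, and arcs from all of $B$ to $r_1$. In the rooted setting, start at $r_1$. The two resulting digraphs are strongly connected and have $8q\le n$ nodes. They are not isomorphic: $r_L$ is the only node of out-degree greater than two, so an isomorphism would preserve $A$, $B$, and $H$.

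The walk crosses $H$ once every $L+2$ steps, along independent uniformly random edges. A uniform start in $A$ or $B$ can also be viewed as an endpoint of such an edge. The anonymous walk is therefore a fixed function of the starting layer and of the equalities among the endpoints of

$$
j=\left\lceil\frac{\ell+2}{L+2}\right\rceil
$$

independent uniform edges. The starting layer has the same law in both digraphs.

By inclusion–exclusion, it suffices to compare the probabilities of conjunctions of equalities. Identifying the endpoints named in a conjunction gives a bipartite multigraph $F$ with $j$ edges. The probability of the conjunction is $(4q)^{-j}$ times the number of side-preserving homomorphisms from $F$ to $H$.

Suppose $j<2q$, and fix a node in a connected component of $F$. It has $2q$ possible images. No cycle of $F$ is long enough to wind around a cycle of $H$. So, for each image, the extensions to the component correspond to homomorphisms into the infinite path $\mathbb Z$ that send the fixed node to $0$. Their number is the same for both choices of $H$.

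The laws thus agree whenever $\ell+2\le(2q-1)(L+2)$, that is, for $\ell\le8q^2-4$. ∎

### A.6 Proof of Propositions 4 and 5: Reversible and general chains

**Statement 1:** $\ell^*(\mathcal R_n)\le16n^2$ and $\ell^*(\mathcal M_n)\le8n^3$.

*Proof.* Let $M\not\cong M'$ with $k=|V|\ge|V'|$, so that $k\ge2$. Take a shortest full tour of $M$. If $|V'|<k$, it has no placement in $M'$, and we use Lemma A1 with $f=1$. Assume now that $|V'|=k$.

For general chains, apply Lemma A2 to $B(x,y)=\tau_xP(x,y)$. By Lemma 2, $B^\varphi=Y(P^\varphi)$. Normalizing the rows of $B^\varphi$ recovers $P^\varphi$. Composing the polynomial of Lemma A2 with $Y$ therefore gives a balanced polynomial that isolates among the matrices $P^\varphi$. Its degree is at most $7.5k^3$. Lemma A1 separates the chains at length at most $k^2+7.5k^3\le8n^3$.

For reversible chains, use $B(x,y)=P(x,y)P(y,x)$. Let $\pi$ be the stationary distribution. Reversibility gives

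$$
\sqrt{B(x,y)}=\sqrt{\pi_x/\pi_y}\;P(x,y).
$$

The entrywise square root of $B$ is thus an irreducible nonnegative matrix with positive eigenvector $\sqrt\pi$. By the Perron–Frobenius theorem, such an eigenvector is unique up to scale. Hence $B^\varphi$ determines $P^\varphi$.

The entries of $B^\varphi$ are balanced monomials of degree two in $P^\varphi$. The same argument now gives length at most $2k+15k^2\le16n^2$. ∎

**Statement 2:** The two lower bounds hold.

*Proof.* Let $p\ge2$ and $q=p+1$. For $i\in\mathbb Z_p$ and $j\in\mathbb Z_q$, set

$$
c_{ij}(\theta)=1-\cos\!\left(\theta+\frac{2\pi i}p+\frac{2\pi j}q\right).
$$

Every row sums to $q$, and every column sums to $p$. At most one entry vanishes for any $\theta$. Exactly one vanishes at $\theta=0$, and none vanishes at $\theta=\pi/(pq)$.

**Step 1: Reversible chains.** Take $p=\lfloor(n-2)/2\rfloor$. Join nodes $a_i$ and $b_j$ with weight $c_{ij}(\theta)$, and join a root to every $a_i$ with weight one. This graph is connected and has at most $n$ nodes.

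The weighted degrees do not depend on $\theta$. The probability of any anonymous walk of length $\ell$ is therefore a trigonometric polynomial in $\theta$ of degree at most $\ell$.

Adding $2\pi/p$ to $\theta$ only relabels the $a_i$, and adding $2\pi/q$ only relabels the $b_j$. Since $p$ and $q$ are coprime, the polynomial has period $2\pi/(pq)$. It is constant if $\ell<pq$.

The chains at $\theta=0$ and $\theta=\pi/(pq)$ then have the same law but different numbers of edges. So $\ell^*(\mathcal R_n)\ge pq=(\frac14-o(1))n^2$.

**Step 2: General chains.** Take $p=\lfloor(n-1)/3\rfloor$. The chain moves deterministically along a path $r_1\to\dots\to r_p$ and then to a uniformly random $a_i$. From there it moves to $b_j$ with probability $c_{ij}(\theta)/q$, and then back to $r_1$. In the rooted setting, it starts at $r_1$. It is irreducible and has $3p+1\le n$ states.

Only one transition in every $p+2$ steps depends on $\theta$. Walk probabilities thus have degree at most $\lceil\ell/(p+2)\rceil$, and they again have period $2\pi/(pq)$. The same two values of $\theta$ give equal laws for

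$$
\ell\le(pq-1)(p+2)=\left(\tfrac1{27}-o(1)\right)n^3.\qquad\blacksquare
$$

### A.7 Proof of Proposition 6: Chains of degree three

**Statement 1:** In the rooted setting, $\ell^*(\mathcal S_n)=O(n\log n)$.

*Proof.* Let $M\not\cong M'$, and consider their underlying graphs with loops removed. Order the chains so that $(|V|,|E|)$ is lexicographically at least $(|V'|,|E'|)$.

Take a full tour of $M$ that traverses every edge once in each direction. Its length is at most $3n$. Let $G_0$ be the resulting labelled graph on $[k]$, with labels $1$ and $2$ adjacent. By the ordering, every placement is an isomorphism from $G_0$ onto one of the two underlying graphs.

Let $\Gamma$ be the group of automorphisms of $G_0$ that fix both $1$ and $2$. It is a 2-group, by the following classical argument of Tutte (see [10]). List the remaining nodes so that each has an earlier neighbor. That neighbor is itself adjacent to another earlier node. Once all earlier nodes are fixed, the next node therefore has at most two possible images. So each index in the chain of pointwise stabilizers is one or two.

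Each placement maps $1$ to a root and $2$ to a neighbor of that root. There are at most six such choices across the two chains. Placements that make the same choice differ by an element of $\Gamma$.

Let $X$ consist of the nodes and edges of $G_0$, so that $N=|X|\le2.5n$. To a placement, associate the vector in $\mathbb R^X$ with entry $P^\varphi_{uv}P^\varphi_{vu}$ at the edge $\{u,v\}$ and entry $(P^\varphi_{uu})^2$ at the node $u$. By Appendix A.6, this vector determines $P^\varphi$.

These vectors lie in at most six orbits of $\Gamma$. Lemma A3 gives an isolating polynomial of degree at most $5N+\frac N2\log N$. Each entry is a balanced monomial of degree two, so Lemma A1 separates the chains at length at most

$$
28n+2.5\,n\log(2.5n).\qquad\blacksquare
$$

**Statement 2:** In both settings, $\ell^*(\mathcal S_n)=\Omega(n\log n)$.

*Proof.* **Step 1: The graph.** We use the parity gate of Cai, Fürer, and Immerman [3]. It has two input pairs $(\alpha^0,\alpha^1)$ and $(\beta^0,\beta^1)$, an output pair $(\gamma^0,\gamma^1)$, and four middle nodes. The middle node indexed by $(s,t)\in\mathbb Z_2^2$ is adjacent to $\alpha^s$, $\beta^t$, and $\gamma^{s+t}$.

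For any bits $a,b$, shifting the indices of the three pairs by $a$, $b$, and $a+b$ extends to an automorphism of the gate. Exchanging the two inputs does too. To *connect* two pairs means to join their nodes of equal index.

Take a complete binary tree of height $h\ge1$ with $K=2^h$ leaves. For each tree node $\nu$, create a *wire* $(w_\nu^0,w_\nu^1)$ and a *marker* $c_\nu$ adjacent to both wire nodes. For each internal node $\nu$, with children $\nu0$ and $\nu1$, create two gates:

- Connect the inputs of the first gate to the wires of $\nu0$ and $\nu1$.
- Connect the inputs of the second gate to the output of the first gate and to the pair $(c_{\nu0},c_{\nu1})$.
- Connect the output of the second gate to the wire of $\nu$.

The resulting graph is connected, has maximum degree three, and has $26K-23$ nodes. In the rooted setting, the walk starts at the marker of the tree's root.

**Step 2: The chains.** Color each node by its role in the construction and by the height of its tree node. The two inputs of a first gate count as the same role. Nodes in a pair share a color, except in the leaf wires and the root wire, where the indices $0$ and $1$ receive different colors.

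Given $x\in[-1,1]^K$, assign the rate $p_u=(2+x_i)/10$ to the node $u=w_i^0$ of leaf $i$. Assign distinct fixed rates in $(0,1/10)$ to all the other colors. From $u$, the chain moves to each neighbor with probability $p_u$ and otherwise stays at $u$. It is reversible with respect to the weights $1/p_u$.

Call this chain $M^+(x)$. Obtain $M^-(x)$ by exchanging the rates of the two nodes of the root wire.

If the entries of $x$ are distinct, then $M^+(x)\not\cong M^-(x)$. Indeed, an isomorphism is a graph automorphism that matches the rates. It fixes each $w_i^0$, hence each leaf marker, and hence each $w_i^1$.

Now suppose it fixes the wires and markers of both children of $\nu$. The colors force it to fix the inputs of the first gate of $\nu$. It then fixes that gate's middle nodes and output. The same reasoning fixes the second gate, the wire of $\nu$, and $c_\nu$. By induction, it fixes both nodes of the root wire. This is impossible, because their rates were exchanged.

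**Step 3: A symmetry of the difference.** Let $\Gamma_h$ be the automorphism group of the rooted binary tree. For $g\in\Gamma_h$, let $r_g(\nu)\in\mathbb Z_2$ indicate whether $g$ reverses the order of the children of $\nu$. Define

$$
\chi(g)=(-1)^{\sum_\nu r_g(\nu)}.
$$

This is a homomorphism, since $r_{gg'}(\nu)=r_g(g'\nu)+r_{g'}(\nu)$. Call a polynomial $F$ in the leaf variables *alternating* if $F(gx)=\chi(g)F(x)$ for all $g\in\Gamma_h$.

Fix $g$, and let $e(\nu)$ be the sum of $r_g$ over the internal nodes in the subtree of $\nu$. Then $e=0$ at the leaves, and

$$
e(\nu)=e(\nu0)+e(\nu1)+r_g(\nu).
$$

Map $c_\nu$ to $c_{g\nu}$ and $w_\nu^b$ to $w_{g\nu}^{b+e(\nu)}$. We extend this map to the gates as follows. In the first gate, shift the inputs by $e(\nu0)$ and $e(\nu1)$, and exchange them if $r_g(\nu)=1$. In the second gate, shift the inputs by $e(\nu0)+e(\nu1)$ and $r_g(\nu)$. Its output is then shifted by $e(\nu)$, as required.

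This graph automorphism exchanges the nodes of the root wire exactly when $\chi(g)=-1$. Consequently,

$$
M^\varepsilon(x)\cong M^{\varepsilon\chi(g)}(gx)\qquad\text{for }\varepsilon\in\{+,-\}.
$$

Fix an anonymous walk of length $\ell$. Let $F(x)$ be its probability in $M^+(x)$ minus its probability in $M^-(x)$. All transition probabilities are affine in $x$. Hence $F$ is an alternating polynomial of degree at most $\ell$.

**Step 4: Alternating polynomials vanish at Chebyshev points.** For $z\in(-1,1)$, define vectors $X_h(z)\in(-1,1)^{2^h}$ by

$$
X_0(z)=z,\qquad X_{h+1}(z)=\big(X_h(y),X_h(-y)\big),\qquad y=\sqrt{(1+z)/2}.
$$

Applying $s\mapsto2s^2-1$ a total of $h$ times sends every entry of $X_h(z)$ to $z$. Since $y\ne-y$, induction shows that the entries are distinct.

We claim that there is a function $\psi_h$ with the following property. For every alternating polynomial $F$ of degree at most $D$, there is a polynomial $Q$ such that

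$$
F(X_h(z))=\psi_h(z)\,Q(z),\qquad \deg Q\le\frac D{2^h}-\frac h2.\tag{3}
$$

A negative degree bound means that $Q=0$.

[*Base case*] For $h=0$, take $\psi_0=1$ and $Q=F$.

[*Induction step*] Let $F(x',x'')$ be alternating for $\Gamma_{h+1}$, where $x'$ and $x''$ are the variables of the two subtrees. It is alternating for $\Gamma_h$ in each of $x'$ and $x''$ separately.

The operator $f\mapsto|\Gamma_h|^{-1}\sum_g\chi(g)f(g\,\cdot)$ projects onto the alternating polynomials and does not increase degree. Applying it in $x'$ and in $x''$ to each monomial of $F$ gives

$$
F(x',x'')=\sum_iF_i(x')G_i(x'').
$$

Here $F_i$ and $G_i$ are alternating, and $\deg F_i+\deg G_i\le D$.

Exchanging the two subtrees has $\chi=-1$, so $F(x',x'')=-F(x'',x')$. Let $Q_i$ and $R_i$ be the polynomials that (3) gives for $F_i$ and $G_i$. Then

$$
F(X_{h+1}(z))=\psi_h(y)\psi_h(-y)\cdot\frac12\sum_i\big[Q_i(y)R_i(-y)-Q_i(-y)R_i(y)\big].
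$$

The last factor is an odd polynomial in $y$ of degree at most $D/2^h-h$. Since $y^2=(1+z)/2$, it equals $yQ(z)$ for a polynomial $Q$ with

$$
\deg Q\le\frac12\left(\frac D{2^h}-h-1\right)=\frac D{2^{h+1}}-\frac{h+1}2.
$$

Taking $\psi_{h+1}(z)=y\,\psi_h(y)\psi_h(-y)$ proves (3).

**Step 5: Conclusion.** Let $x=X_h(0)$. By Step 2, the chains $M^+(x)$ and $M^-(x)$ are not isomorphic. By Steps 3 and 4, their laws agree for every $\ell<h2^{h-1}$.

For $n\ge52$, choose the largest $h$ with $26\cdot2^h\le n$. Then $2^h>n/52$, and

$$
\ell^*(\mathcal S_n)\ge h2^{h-1}\ge\frac n{104}\log\frac n{52}.\qquad\blacksquare
$$

## B Additional related works

**Other records of walks.** CRaWl [14] and the named-neighbor record of [8] also report adjacencies between visited nodes. Causal anonymous walks [15] link node identities across different walks. These records reveal more than separately anonymized walks do, so our lower bounds do not apply to them directly. Proposition 1 shows that, at the level of exact laws, an undirected graph can be identified at near-linear length without such extra information.

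**Reconstruction from small patterns.** The halving argument is a standard way to find a short witness for some member of a family of binary vectors [9]. The threshold $\log n!$ also appears in Müller's theorem on edge reconstruction [12] and in its extension to group actions [1]. Those reconstruction results use plain subgraph counts. Anonymous walks provide only counts of traversable patterns, weighted by unknown reciprocal degrees. The tests in Appendices A.4 and A.5 are designed for these restrictions.

**Polynomial invariants.** Göbel's bound [5] implies that the invariants of weighted graphs are generated in degree $O(n^4)$, and Thiéry [13] studies this ring in detail. Cai and Govorov [4] use interpolation to separate weighted graphs by homomorphism counts. Hordan et al. [6] prove degree bounds for separating invariants of point clouds and derive bounds for weighted graphs. Obtaining lower bounds from a cyclic symmetry of large order, as we do in Appendix A.6, is a standard device in invariant theory.

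These works allow patterns that no single walk can traverse. The restriction to walks matters: the directed chains in Appendix A.6 have only $O(n^2)$ transition probabilities, yet their anonymous walks agree for $\Omega(n^3)$ steps.
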